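# Robust Matrix Completion with a Majority of Diffuse Outliers: Efficient Algorithms and Low-Degree Limits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Bounded losses can ignore gross errors that defeat convex losses. This paper asks how much of that advantage is available in polynomial time. An $n\times n$ matrix of rank $r$ with bounded entries is observed through about $nd$ randomly placed exact entries and $\rho nd$ outliers. The outliers are independent, but their laws and rates may depend on the position and on the matrix. They are diffuse: at each position, no narrow cluster of wrong values is as likely as the true value. For every integer $k\ge1$, we accurately recover all but a fraction $\rho/k+\varepsilon$ of the entries in polynomial time once $d\gtrsim r^{2k}\log n$. The hidden factor depends on $k$, $\varepsilon$ and the diffuseness relative to the entry bound. For ranks up to a small power of $n$, we show that low-degree statistics cannot improve on the fraction $\min\{1,\rho/k\}$ until $d$ has order $r^{2k+2}$.

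Let $B$ be the data and $\Omega$ the set of observed positions. The standard convex model uses the least absolute deviation (LAD) loss,

$$\min_L\ \|L_\Omega-B_\Omega\|_1+\lambda\|L\|_* .$$

It recovers an incoherent matrix exactly when a small constant fraction of randomly located entries is corrupted [1, 17]. Fractions close to one are tolerated if the errors have random signs [2, 8], and the Huber loss gives consistent estimates under symmetric noise [7]. For arbitrarily located errors, [3] allows a fraction of order $1/r$ in each row and column, while the bounds of [14] contain a term that grows with the number of corruptions. These results do not cover a majority of asymmetric outliers, for which even the median of an entry can be wrong.

Yang, Feng and Suykens [24] proposed the bounded Welsch loss instead:

$$\min_L\ F_\sigma(L)=\frac{\sigma^2}{2}\sum_{(i,j)\in\Omega}\Big(1-\exp\big(-(L_{ij}-B_{ij})^2/\sigma^2\big)\Big)\quad\text{s.t.}\quad \operatorname{rank}(L)\le r. \tag{1}$$

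They gave fast algorithms, proved descent for (1) and stationarity for its nuclear norm variant, and observed robustness in experiments. They did not prove recovery. Global approximation is known for the $\ell_0$ loss at fixed rank with all entries observed [4]. We are not aware of an earlier polynomial-time recovery guarantee for a majority of asymmetric outliers with sparse observations and growing rank.

We prove the following in the model of Section 2.

- A global minimizer of (1) over bounded matrices needs only $d\gtrsim r\log n$, if the outliers are sufficiently diffuse (Proposition 1).
- With $d\gtrsim r^{2k}\log n$, a polynomial-time algorithm essentially errs only on a set that it flags, where outliers outnumber clean entries $k$ to one. No incoherence is needed (Theorem 1).
- For incoherent matrices under uniform sampling, any fixed outlier fraction below one is tolerated, and every entry is found to $b$ bits from $nb\operatorname{poly}(r)\log n$ observations (Theorem 2).
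- Against low-degree statistics, and for ranks up to a small power of $n$, both the fraction $\rho/k$ and the exponent $2k$ are optimal (Theorem 3). This uses outlier rates that vary with the position. Under uniform sampling we determine the exponent up to a factor of about two.

The closest tradeoff that we know concerns list-decodable regression with Gaussian covariates and inlier fraction $\alpha$. The algorithms of [13, 20] have sample exponent $O(\alpha^{-4})$, and [6] gives a statistical query exponent $\Omega(\alpha^{-1/2})$. In matrix completion both factors are unknown, and our algorithm assumes no distribution for either. Its outer loop follows multicalibration and omniprediction [9, 11], and its inner step is the thresholding estimator of [15]. The lower bound combines moment matching conditional on the response [5, 6] with the cumulant method of [21, 22].

Section 2 gives the model, Section 3 the algorithm and Section 4 its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

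## 2 Problem Formulation

Let $L^*\in\mathbb R^{n\times n}$, $n\ge2$, have rank at most $r$ and entries in $[-M,M]$, and put $p=d/n$. Each position $e=(i,j)$ carries an unknown measure $Q_e$ on $\mathbb R$ of mass $\rho_e$, with $p(1+\rho_e)\le1$. These measures may depend on $L^*$ in any way. Independently over positions,

$$B_e\ \text{ is }\ \begin{cases}L^*_e&\text{with probability }p,\\ \text{drawn from }Q_e/\rho_e&\text{with probability }p\rho_e,\\ \text{missing}&\text{otherwise.}\end{cases}\tag{2}$$

The ratio of outliers to clean entries is $\bar\rho=n^{-2}\sum_e\rho_e$. We call the sampling *uniform* if all $\rho_e$ are equal.

Write $\kappa(t)=\exp(-t^2/\sigma^2)$, which is $1/\sigma$-Lipschitz, and $W_P(z)=\int\kappa(z-y)\,dP(y)$. Our diffuseness assumption is that, for some $0<\sigma\le M$,

$$\sup_{z\in\mathbb R}W_{Q_e}(z)\le\zeta=1-\gamma<1\quad\text{for all }e.\tag{3}$$

It has the following properties.

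- It requires no symmetry and no moments, and it permits atoms. If $Q_e$ has density at most $A$, the supremum is at most $\sqrt\pi A\sigma$.
- The bound $\zeta<1$ cannot be relaxed. If $Q_e=\delta_{L'_e}$ for another low-rank matrix $L'$, the supremum is 1, and $L^*$ and $L'$ are indistinguishable.
- It remains true when $\sigma$ is decreased.
- An interval of length $2\sigma$ has mass at most 3, so $Q_e([-M,M])\le6M/\sigma$.

Our estimators know the scalar parameters and treat values outside $[-M,M]$ as missing. We count exponentials, singular value decompositions, linear programs and norm-constrained least squares as exact polynomial-time operations. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $|P|$ for total mass and $X^{\circ m}$ for an entrywise power.

We use the matrix Bernstein inequality [23]. Let $Z_e$ be independent centered matrices of size at most $n\times n$. Suppose that $\|Z_e\|\le R$ and that $\sum\mathbb EZ_eZ_e^\top$ and $\sum\mathbb EZ_e^\top Z_e$ have norm at most $v$. Then

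$$\Big\|\sum_eZ_e\Big\|\le C\big(\sqrt{v\log n}+R\log n\big)\tag{4}$$

in expectation, and with probability at least $1-n^{-6}$.

We first record what (1) achieves when computation is free.

**PROPOSITION 1** Assume (2), (3) and $d\ge\log n$. Let $L^W$ minimize (1) subject also to $\|L\|_\infty\le M$. The expected fraction of positions with $|L^W_e-L^*_e|\ge\sigma$ is at most

$$2\zeta+C(M/\sigma)^{3/2}\sqrt{r\log n/d}.$$

**PROOF 1** Let $N(L)$ count the positions with $|L_e-L^*_e|\ge\sigma$, and let $Z(L)=\sum_{e\in\Omega}[\kappa(L_e-B_e)-\kappa(L^*_e-B_e)]$. Then $Z(L^W)\ge0$, while $\mathbb EZ(L)\le p(\zeta n^2-N(L)/2)$ for fixed $L$. Hence

$$N(L^W)\le2\zeta n^2+\frac2p\sup_L\big(Z(L)-\mathbb EZ(L)\big).$$

Let $\Xi$ have independent random signs on $\Omega$ and zeros elsewhere. Symmetrization and the Rademacher contraction inequality [16] bound the expected supremum by $(C/\sigma)\,\mathbb E\sup_L\langle\Xi,L\rangle$. Feasible matrices satisfy $\|L\|_*\le\sqrt rMn$, and (4) gives $\mathbb E\|\Xi\|\le C\sqrt{(M/\sigma)d\log n}$. Substitution finishes the proof. ∎

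**REMARK 1** Under uniform sampling with $\rho_e=\rho<1$, the expected excess LAD loss is at least $p(1-\rho)\|L-L^*\|_1$. Minimize that loss over the convex set $\|L\|_\infty\le M$, $\|L\|_*\le\sqrt rMn$. The same proof bounds the expected mean absolute error by $CM(1-\rho)^{-1}\sqrt{r\log n/d}$.

## 3 Computational Algorithms

The algorithm keeps, at every position, a histogram $\nu_e$ that forecasts the data there. It corrects the forecasts until they pass certain tests, and then minimizes the Welsch loss of each histogram in one dimension. The tests are polynomials of degree $2k$ in the unknown entry. They can be checked spectrally because $(L^*)^{\circ m}$ has rank at most $r^m$.

Scale so that $M=1$. Fix an integer $k\ge1$ and a number $\omega$ with $1/\omega\in\mathbb N$, and define $\tau$ and $h$, as follows:

$$\omega\le\frac{\gamma\sigma}{100k4^k},\qquad\tau=\omega^{2k^2+6k+1},\qquad h=\tau\omega^3.\tag{5}$$

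Round the data to the grid $\Gamma=h\mathbb Z\cap[-1,1]$. Let $t_e$ be the rounded value of $L^*_e$, and let $P_e$ be the image of $\delta_{L^*_e}+Q_e|_{[-1,1]}$ under rounding. Put $\mathcal N=\{\nu\in\mathbb R_+^\Gamma:|\nu|\le7/\sigma\}$. Any $P,\nu\in\mathcal N$ satisfy $\|P-\nu\|_1\le1/\omega$.

A pair $(t,P)\in\Gamma\times\mathcal N$ is *admissible* if

$$P\ge\delta_t\qquad\text{and}\qquad\max_{z\in\Gamma}W_{P-\delta_t}(z)\le1-\gamma/2.$$

Each $(t_e,P_e)$ is admissible, because rounding increases the left side of (3) by at most $6h/\sigma^2\le\gamma/2$.

For $\nu\in\mathcal N$, let $\theta(\nu)$ be the smallest maximizer of $W_\nu$ on $\Gamma$. We say that $\nu$ *misses* $t$ if $|t-\theta(\nu)|>3\sigma/\gamma$. We call $\nu$ *light* if $|\nu|\le k+1-\omega$, and *heavy* otherwise. For light $\nu$, Lemma 2 below computes tests $c^0(\nu),\dots,c^{2k}(\nu)\in[-1,1]^\Gamma$ such that every admissible pair satisfies

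$$\sum_{m=0}^{2k}t^m\langle c^m(\nu),P-\nu\rangle\ge\tau\big(\mathbf 1[\nu\text{ misses }t]-\omega\big).\tag{6}$$

One further test, with index $m=\star$, checks the mass of the heavy forecasts. We set $X^{\circ\star}=X^{\circ0}$, the array of ones.

**Algorithm 1 - Histogram updating for the Welsch loss**

> **Input:** A set $E$ of positions, a subset $U$ of available positions whose data have not been read, a probability $q\le h^6$, and a shrinkage map $\mathcal D$.
>
> Set $\nu_e=0$ for all $e\in E$.
>
> **for** at most $h^{-5}$ rounds **do**
>
> - For $e\in U$, set $c_e^m=c^m(\nu_e)$ for $0\le m\le2k$ if $\nu_e$ is light, and $c_e^\star\equiv1$ if it is heavy. All other tests are zero.
> - Select each $e\in U$ independently with probability $q$, and read its data. For each $m\in\{\star,0,\dots,2k\}$ form
> $$\widehat G^m_e=\frac{\mathbf 1[e\text{ selected and observed}]}{pq}\,c_e^m(B_e)-\langle c_e^m,\nu_e\rangle,\qquad H^m=\mathcal D(\widehat G^m).$$
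> - If $\sum_m\|H^m\|_F^2\le h^2|E|$, stop.
> - Replace $\nu_e$ by the Euclidean projection of $\nu_e+h^2\sum_mH_e^mc_e^m$ onto $\mathcal N$. Delete the selected positions from $U$.
>
> **end for**
>
> **Output:** $\widehat L_e=\theta(\nu_e)$ and the flagged set $S=\{e\in U:\nu_e\text{ is heavy}\}$.

Conditionally on earlier rounds, the data in $U$ still follow (2). Hence $\widehat G^m$ has independent entries with means

$$G_e^m=\langle c_e^m,P_e-\nu_e\rangle,\qquad|G_e^m|\le1/\omega,$$

and

$$|\widehat G^m_e-G^m_e|\le\frac2{pq},\qquad\operatorname{Var}\widehat G_e^m\le\frac1{\omega pq}.\tag{7}$$

## 4 Convergence Analysis

**THEOREM 1** *For every integer $k\ge1$ there is a constant $C_k$ with the following property. Assume (2) and (3), let $0<\varepsilon\le1/2$, and suppose that*

$$d\ge\Big(\frac{M}{\varepsilon\gamma\sigma}\Big)^{C_k}r^{2k}\log n.$$

*Then Algorithm 1, with suitable parameters, runs in time polynomial in $n$, and with probability at least $1-1/n$:*

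*(i) at most $\varepsilon n^2$ positions outside $S$ have $|\widehat L_e-L^*_e|>\varepsilon\sigma$;*

*(ii) $\sum_{e\in S}\rho_e\ge k|S|-\varepsilon n^2$.*

*In particular, the fraction of positions with error above $\varepsilon\sigma$ is at most $\bar\rho/k+2\varepsilon$. If all $\rho_e\le\rho<k$, it is at most $\varepsilon+\varepsilon/(k-\rho)$.*

The proof rests on three lemmas. The first says that a light forecast which is accurate against polynomials of degree $2k$ has the right Welsch minimizer.

**LEMMA 1** Let $\nu$ be light, and let $(t,P)$ be a random admissible pair with

$$\sum_{m=0}^{2k}\big\|\mathbb E[t^m(P-\nu)]\big\|_1\le\tau.\tag{8}$$

Then $\nu$ misses $t$ with probability at most $\omega$.

**PROOF 2** Suppose that, for each $y$, $f(y,t)$ is a polynomial in $t$ of degree at most $2k$ with coefficients bounded by $A$. Then (8) gives

$$\mathbb E\sum_yf(y,t)\big(P(y)-\nu(y)\big)\le A\tau.\tag{9}$$

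*Step 1: a polynomial of degree at most $k$ nearly vanishes at $t$.* We use the Christoffel–Darboux kernel. The same dimension count underlies robust subspace recovery [10], and [18] uses this kernel to study outlier removal.

Put $v(t)=(1,t,\dots,t^k)^\top$ and $\Sigma=\mathbb Ev(t)v(t)^\top$, and let $\lambda$ be the least eigenvalue of $\Sigma$. If $\lambda>0$, define

$$a_y=\frac{\Sigma^{-1}v(y)}{\sqrt{v(y)^\top\Sigma^{-1}v(y)}},\qquad f(y,t)=\langle a_y,v(t)\rangle^2.$$

For fixed $y$ we have $\mathbb Ef(y,t)=a_y^\top\Sigma a_y=1$, so the coefficients of $f(y,\cdot)$ are bounded by $\|a_y\|^2\le1/\lambda$. Also $\mathbb Ef(t,t)=\operatorname{tr}(\Sigma^{-1}\Sigma)=k+1$. Since $f\ge0$ and $P\ge\delta_t$, (9) yields

$$\omega\le k+1-|\nu|\le\tau/\lambda.$$

Thus $\lambda\le\tau/\omega$ in all cases. There is therefore a polynomial $g$ of degree at most $k$, with a unit coefficient vector, such that $\mathbb Eg(t)^2\le\omega^{k(2k+6)}$. It is not constant.

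*Step 2: $t$ is concentrated near $k$ points.* Write $g(t)=a\prod_l(t-w_l)$ with complex roots $w_l$. Comparing coefficients gives $|a|\prod_l(1+|w_l|)\ge1$. Let $z_l$ be the point of $[-1,1]$ nearest to $w_l$. For $t\in[-1,1]$,

$$|t-w_l|\ge|t-z_l|(1+|w_l|)/4.$$

This follows from $|t-w_l|\ge|t-z_l|$ when $|w_l|\le3$, and from $|t-w_l|\ge(1+|w_l|)/2$ otherwise. With $\operatorname{dist}(t)=\min_l|t-z_l|$ we obtain $|g(t)|\ge(\operatorname{dist}(t)/4)^k$. By Jensen's inequality,

$$\mathbb E\operatorname{dist}(t)^2\le16\omega^{2k+6}.\tag{10}$$

*Step 3: missed clusters have little mass.* Put $\theta=\theta(\nu)$ and fix a missed point $x\in\Gamma$. Define

$$\psi(y)=\kappa(x-y)-\kappa(\theta-y),\qquad\pi(t)=\prod_{l:\,|z_l-x|>2\omega}(t-z_l)^2.$$

Then $|\psi|\le1$ and $\langle\psi,\nu\rangle\le0$. The coefficients of $\pi$, and its values on $[-1,1]$, are bounded by $4^k$.

If $|t-x|\le3\omega$, then $W_P(x)\ge1-3\omega/\sigma\ge1-\gamma/8$. Moreover $|t-\theta|\ge2\sigma/\gamma$, so

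$$W_P(\theta)\le\exp(-4/\gamma^2)+1-\gamma/2\le1-\gamma/4.$$

Hence $\langle\psi,P-\nu\rangle\ge\gamma/8\ge\omega$. If even $|t-x|\le\omega$, then also $\pi(t)\ge\omega^{2k}$.

If $|t-x|>3\omega$, then either the $z_l$ nearest to $t$ occurs in $\pi$, or $\operatorname{dist}(t)\ge\omega$. In both cases $\pi(t)\le4^k\operatorname{dist}(t)^2/\omega^2$.

Apply (9) to $\psi(y)\pi(t)$, using (10) and $|\langle\psi,P-\nu\rangle|\le1/\omega$. This gives

$$\omega^{2k+1}\Pr(|t-x|\le\omega)\le4^k\tau+16\cdot4^k\omega^{2k+3}\le17\cdot4^k\omega^{2k+3}.$$

The missed grid points within $\omega/2$ of a given $z_l$ all lie within $\omega$ of any one of them. By (10), $\Pr(\operatorname{dist}(t)>\omega/2)\le64\omega^{2k+4}$. The probability of a miss is thus at most $17k4^k\omega^2+64\omega^{2k+4}\le\omega$. ∎

**LEMMA 2** For light $\nu$, tests satisfying (6) exist and can be found by a linear program of size polynomial in $1/h$.

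**PROOF 3** For each $t$, the admissible $P$ form a polytope with $O(|\Gamma|)$ constraints, and it suffices to check (6) at its vertices. Consider the game in which one player chooses the tests, the other chooses $t$ and a vertex, and the payoff is the left side of (6) minus the right side. Against a mixed strategy, the best tests earn

$$\sum_{m=0}^{2k}\big\|\mathbb E[t^m(P-\nu)]\big\|_1-\tau\big(\Pr(\nu\text{ misses }t)-\omega\big).$$

This is nonnegative by Lemma 1 if (8) holds, and trivially otherwise. The minimax theorem gives the tests. Dualizing the minimization over $P$, for each $t$, gives the linear program. ∎

**LEMMA 3** Suppose that, in every round and for every $m$,

$$\langle G^m,H^m\rangle\ge\|H^m\|_F^2,\qquad|\langle G^m,(L^*)^{\circ m}\rangle|\le\|H^m\|_F\sqrt{|E|}+3h|E|,\tag{11}$$

with inner products over $E$. Then Algorithm 1 meets its stopping rule. At that time at most $2\omega|E|$ positions of $U\setminus S$ have error above $4\sigma/\gamma$, and $\sum_{e\in S}\rho_e\ge k|S|-2\omega|E|$.

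**PROOF 4** Let $\Phi=\sum_{e\in E}\|\nu_e-P_e\|^2$, which is initially at most $|E|/\omega^2$. Projection onto $\mathcal N$ does not increase the distance to $P_e$. An update therefore changes $\Phi$ by at most

$$-2h^2\sum_m\langle G^m,H^m\rangle+h^4(2k+2)|\Gamma|\sum_m\|H^m\|_F^2\le-h^2\sum_m\|H^m\|_F^2<-h^4|E|.$$

So there are at most $\omega^{-2}h^{-4}<h^{-5}$ updates.

In the final round, $|\langle G^m,(L^*)^{\circ m}\rangle|\le4h|E|$ for all $m$. Let $N$ count the $e\in U\setminus S$ for which $\nu_e$ misses $t_e$. Sum (6) over $U\setminus S$ and use $|t_e^m-(L_e^*)^m|\le mh$. By (5),

$$\tau(N-\omega|E|)\le(2k+1)(4h+kh/\omega)|E|\le\tau\omega|E|.$$

Thus $N\le2\omega|E|$. The other positions of $U\setminus S$ have error at most $3\sigma/\gamma+h\le4\sigma/\gamma$.

Finally, the test $\star$ gives $\sum_{e\in S}(|P_e|-|\nu_e|)\ge-4h|E|$. The last claim follows because $|P_e|\le1+\rho_e$ and $|\nu_e|>k+1-\omega$ on $S$. ∎

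**PROOF 5** [Proof of Theorem 1] Scale to $M=1$ and run the algorithm at the smaller scale $\sigma'=\varepsilon\gamma\sigma/4$, with $1/\omega=\lceil100k4^k/(\varepsilon\gamma\sigma')\rceil$ and $q=h^6$. Initially $E=U=[n]^2$. Let $\mathcal D$ replace each singular value $s$ by $(s-\lambda)_+$, where $\lambda=hn/r^k$.

For large enough $C_k$, the hypothesis implies

$$dq\ge Ch^{-3}r^{2k}\log n.\tag{12}$$

In particular $h^{-9}\le d\le n$, so the running time is polynomial. By (4) and (7), $\|\widehat G^m-G^m\|\le\lambda$ for all rounds and all $m$, except with probability $n^{-5}$. On this event

$$\langle G^m,H^m\rangle\ge\langle\widehat G^m,H^m\rangle-\lambda\|H^m\|_*=\|H^m\|_F^2,\qquad\|G^m-H^m\|\le2\lambda.$$

The matrix $(L^*)^{\circ m}$ has rank at most $r^{2k}$ and Frobenius norm at most $n$, hence nuclear norm at most $r^kn$. This proves (11).

Draw all selection variables in advance. Each position is ever selected with probability at most $qh^{-5}\le\omega$, independently of the others. By Chernoff's bound, at most $2\omega n^2$ positions leave $U$, except with probability $n^{-2}$. Lemma 3 now gives (i) and (ii), since $4\omega\le\varepsilon$ and $4\sigma'/\gamma=\varepsilon\sigma$. The final assertions follow by solving (ii) for $|S|$. ∎

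### 4.1 Extending to the Recovery of Every Entry

For $\mu_0\ge1$, call $L^*$ *$\mu_0$-incoherent* if the projectors onto its row and column spaces have diagonal entries at most $\mu_0r/n$.

**THEOREM 2** *For every $\rho>0$ there is a constant $C_\rho$ with the following property. Assume (2) and (3), with all $\rho_e\le\rho$ and with $L^*$ $\mu_0$-incoherent. Let $b\ge1$ be an integer, and suppose that*

$$d\ge b\Big(\frac{2\mu_0rM}{\gamma\sigma}\Big)^{C_\rho}\log n.$$

*Then a polynomial-time algorithm returns $X$ with $\|X-L^*\|_\infty\le2^{-b}M$ with probability at least $1-1/n$. If the entries of $L^*$ lie on a known grid of spacing greater than $2^{1-b}M$, rounding gives $L^*$ exactly.*

**PROOF 6** Let $k=\lfloor\rho\rfloor+1$. Suppose that the data read so far have produced $X$ of rank at most $r$ with $\|X-L^*\|_\infty\le\delta\le M$. Initially $X=0$ and $\delta=M$. We describe a stage that halves $\delta$, and repeat it $b$ times.

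The matrix $\Delta=(L^*-X)/\delta$ has rank at most $2r$ and entries in $[-1,1]$. At unread positions, the data $(B-X)/\delta$ follow (2) for $\Delta$, and (3) holds at every scale up to $\sigma/M$.

A *run at accuracy* $\xi\le1$ is Algorithm 1 on these data at scale $\gamma\xi\sigma/(8M)$, with the largest $\omega$ allowed by (5) and by $\omega\le\xi^2(k-\rho)/64$. Suppose that (11) holds for $\Delta$ and that at most $4\omega|E|$ positions are ever unavailable. By Lemma 3, the error exceeds $\xi/2$ on a fraction at most $6\omega+2\omega/(k-\rho)\le\xi^2/8$ of $E$. It never exceeds 2, so the root mean square error is at most $\xi$.

We use two accuracies $\xi_1$ and $\xi_0$, with associated parameters $(\omega_1,h_1)$ and $(\omega_0,h_0)$:

$$\xi_1=\frac1{12\mu_0r},\qquad A=\sqrt{2r/\omega_1},\qquad\xi_0=\frac{\omega_1h_1}{4kA^{2k}\sqrt{\mu_0r}}.$$

Every run uses $q=h_0^6/(3b)$. Put $N=(2r+1)^{2k}$. For large enough $C_\rho$, the hypothesis gives $dq\ge Ch_0^{-3}N\log n$. Each position takes part in at most $3b$ runs, so it is ever read with probability at most $h_0$. By Chernoff's bound, at most $2\omega_0n$ positions are read in each row and column, except with probability $n^{-2}$.

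*Step 1: an approximate row space.* Run on the whole matrix at accuracy $\xi_0$, with the shrinkage of Proof 5 for rank $2r$. This gives $\widetilde L$ with $\|\widetilde L-L^*\|_F\le\xi_0\delta n$. Let $\Pi$ project onto its leading $r$ right singular vectors. Then $\|L^*(I-\Pi)\|\le2\xi_0\delta n$.

By incoherence, row $i$ of $L^*$ equals $a_i^\top L^*$ for some $a_i$ with $\|a_i\|\le\sqrt{\mu_0r/n}$. Let $\mathcal W$ be the sum of the range of $\Pi$ and the row space of $X$. Then $\dim\mathcal W\le2r$, and every row of $\Delta$ is within $2\xi_0\sqrt{\mu_0rn}$ of $\mathcal W$.

*Step 2: every row and every column.* Write $\Pi_{\mathcal W}$ for the projector onto $\mathcal W$, and let $J=\{j:(\Pi_{\mathcal W})_{jj}\le A^2/n\}$. Let $\mathcal V$ be spanned by the entrywise products of at most $2k$ vectors of $\mathcal W$, including the empty product, set to zero outside $J$. Then $\dim\mathcal V\le N$.

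For a row $x$ of $\Delta$, the entries of $\Pi_{\mathcal W}x$ on $J$ are bounded by $A$. Comparing powers of $x$ and of $\Pi_{\mathcal W}x$, we find for every $m$ that

$$\operatorname{dist}(\mathbf 1_J\circ x^{\circ m},\mathcal V)\le2kA^{2k}\cdot2\xi_0\sqrt{\mu_0rn}=\omega_1h_1\sqrt n.\tag{13}$$

Declare $j$ unavailable if $j\notin J$ or $(\Pi_{\mathcal V})_{jj}>N/(\omega_1n)$. This excludes at most $2\omega_1n$ positions. Run on this row at accuracy $\xi_1$, with

$$\mathcal D(\widehat G)=\Big(1-\frac{h_1\sqrt n}{\|\Pi_{\mathcal V}\widehat G\|}\Big)_+\Pi_{\mathcal V}\widehat G.$$

Inequality (4), with $v=N/(\omega_1pq)$ and $R=2\sqrt{N/(\omega_1n)}/(pq)$, gives $\|\Pi_{\mathcal V}(\widehat G^m-G^m)\|\le h_1\sqrt n$. Hence

$$\langle G^m,H^m\rangle\ge\|H^m\|^2,\qquad\|\Pi_{\mathcal V}G^m\|\le\|H^m\|+2h_1\sqrt n.$$

The vector $G^m$ is supported on $J$ and has norm at most $\sqrt n/\omega_1$, so (13) gives (11).

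Doing this for all rows yields a matrix $Y$ whose rows are each within $\xi_1\delta\sqrt n$ of those of $L^*$. The transposed procedure, from the same $\widetilde L$, yields $Y'$ with that guarantee for columns.

*Step 3: every entry.* Let $\Pi'$ project onto the leading $r$ left singular vectors of $Y$. Since $\|Y-L^*\|\le\xi_1\delta n$, we have $\|\Pi'Y-L^*\|\le2\xi_1\delta n$. Choose $w_i$ in the range of $\Pi'$, with $\|w_i\|\le\sqrt{\mu_0r/n}$, to minimize $\|w_i^\top Y-Y_{i\cdot}\|$. The candidate $\Pi'a_i$ has value at most $3\xi_1\delta\sqrt{\mu_0rn}$. Therefore

$$\|w_i^\top L^*-L^*_{i\cdot}\|\le5\xi_1\delta\sqrt{\mu_0rn}.$$

This vector lies in the row space of $L^*$, so its entries are bounded by $5\xi_1\delta\mu_0r$. The matrix $X'_{ij}=w_i^\top Y'_{\cdot j}$ thus has rank at most $r$ and satisfies $\|X'-L^*\|_\infty\le6\mu_0r\xi_1\delta=\delta/2$.

Over all stages, (4) is used at most $n/q\le n^2$ times. A union bound completes the proof. ∎

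## 5 Lower Bounds

A statistic has *coordinate degree* at most $D$ if it is a sum of functions that each depend on the data at no more than $D$ positions [19]. This includes all polynomials of degree $D$ in arbitrary entrywise transforms of the data and in the indicators of $\Omega$.

**THEOREM 3** *Fix $\rho>0$ and one of the following settings:*

*(a) an integer $k\ge0$, $s=2k+1$, and $\beta\in(0,1]$ with $\beta k<\rho$;*

*(b) an integer $s$ with $1\le s<\rho$, and $\beta=1$.*

*There are constants $c,C>0$ such that, for all large $n$, all odd $r$ with $C\le r\le n^c$ and all $0<d\le cr^{s+1}$, some random instance of (2) of rank at most $r$ has these properties.*

*(i) With probability $1-o(1)$, $\|L^*\|_\infty\le3\sqrt{\log n}$ and $\bar\rho\le\rho$. In setting (b), all $\rho_e=\rho$. For every $\sigma\le1$, the left side of (3) is at most $C(\sigma+r^{-1/2})^{1/2}$.*

*(ii) For every position $e$ in the first $\lfloor\beta n\rfloor$ rows, the law of $L_e^*$ tends to $N(0,1)$ as $r\to\infty$. For every function $\psi$ with $|\psi|\le1$ and every statistic $T$ of coordinate degree at most $n^c$,*

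$$|\operatorname{Cov}(T,\psi(L_e^*))|\le n^{-1/4}\sqrt{\operatorname{Var}T}.$$

In this section constants may depend on the fixed parameters. Let $\mathbb G$ be the group of vectors in $\{\pm1\}^r$ whose coordinates have product 1. Draw $u_i,v_j$ independently and uniformly from $\mathbb G$, and set

$$L^*_{ij}=\langle u_i,v_j\rangle/\sqrt r.$$

We work with this full matrix until the end of the proof.

Let $\mu$ be the law of an entry. Its support $\mathcal Y$ has $(r+1)/2$ points with spacing $4/\sqrt r$, and its atoms are at most $2/\sqrt r$. Any $r-1$ coordinates of a uniform element of $\mathbb G$ are independent, so $\mu$ tends to $N(0,1)$ weakly and in all moments. The symbols $\mathbb E_t$ and $\mathbb E_y$ denote averages over $\mu$.

The characters $\chi_A(u)=\prod_{l\in A}u_l$ with $|A|<r/2$ form an orthonormal basis of $L^2(\mathbb G)$. The orthonormal polynomials of $\mu$ are the Krawtchouk polynomials

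$$p_m(\langle u,v\rangle/\sqrt r)=\binom rm^{-1/2}\sum_{|A|=m}\chi_A(u)\chi_A(v),\qquad0\le m<r/2.$$

Consequently, the operator on $L^2(\mathbb G)$ with kernel $f(\langle u,v\rangle/\sqrt r)$ has eigenvalues

$$\binom rm^{-1/2}\mathbb E_t[f(t)p_m(t)].\tag{14}$$

We denote its norm by $\|f\|_{\rm op}$. The outliers will cancel the eigenvalues with $1\le m\le s$. The next lemma gives the cost of doing so.

**LEMMA 4** Fix $s\ge1$ and $\eta>0$. Let $\mathcal F$ be the space of polynomials of degree at most $s$ with mean zero under $\mu$. For large odd $r$ there are functions $g_y:\mathcal Y\to[0,C(1+|y|^s)]$, $y\in\mathcal Y$, such that

$$f(y)+\mathbb E_t[g_y(t)f(t)]=0\qquad\text{for all }f\in\mathcal F.\tag{15}$$

They can be chosen with $\mathbb E_yg_y(t)=s$ for every $t$. If $s=2k+1$, they can instead be chosen with $\mathbb E_y\mathbb E_tg_y(t)\le k+4\eta$.

**PROOF 7** Give $\mathcal F$ the $L^1(\mu)$ norm. By Auerbach's lemma it has a basis $f_1,\dots,f_s$ of unit vectors whose dual functionals have norm one. By the Hahn–Banach theorem, there are functions $b_l$ with $|b_l|\le1$ and $\mathbb E_t[b_lf_{l'}]=\mathbf 1[l=l']$. The $L^1(\mu)$ norm tends to the Gaussian $L^1$ norm uniformly over unit coefficient vectors. Hence the coefficients of the $f_l$ are bounded uniformly in $r$.

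Given uniformly bounded functions $\tilde g_y\ge0$, define

$$\epsilon_l(y)=f_l(y)+\mathbb E_t[\tilde g_yf_l],\qquad g_y=\tilde g_y+\sum_l\big(|\epsilon_l(y)|-\epsilon_l(y)b_l\big).\tag{16}$$

These functions are nonnegative, obey the required bound, and satisfy (15). The choice $\tilde g_y=0$ gives $\mathbb E_yg_y(t)=\sum_l\mathbb E_y|f_l|=s$.

Now let $s=2k+1$. Let $\varphi$ be the standard Gaussian density and $H_m$ its orthonormal polynomials. Put

$$K(y)=\eta+\sum_{m=0}^kH_m(y)^2,\qquad\Lambda_y(f)=K(y)\int f\varphi-f(y).$$

For $\deg f\le k$, the Cauchy–Schwarz inequality gives $\Lambda_y(f^2)\ge\eta\int f^2\varphi$. So $\Lambda_y(fg)$ is an inner product on these polynomials. Let $J_y$ be the self-adjoint operator that represents the form $\Lambda_y(tfg)$ in this inner product. Since $J_yt^m=t^{m+1}$ for $m<k$, the spectral measure $R_y$ of $J_y$ at the vector 1 represents $\Lambda_y$ up to degree $2k+1$. This is Gauss quadrature. The measure $R_y$ is positive, has mass $K(y)-1$, and has uniformly bounded support when $y$ stays bounded.

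Choose $y_0$ so that $2\sum_l\mathbb E_y[|f_l(y)|\mathbf 1_{|y|>y_0}]\le\eta$ for all large $r$. Set $\tilde g_y=0$ for $|y|>y_0$. For $|y|\le y_0$, let $\tilde g_y\varphi$ be the convolution of $R_y$ with the triangular density on $[-\delta,\delta]$.

For fixed $\delta$, these functions are uniformly bounded and uniformly Lipschitz, with a common compact support. Let first $r\to\infty$ and then $\delta\to0$. Then $\mathbb E_t[\tilde g_yt^m]\to\Lambda_y(t^m)$, uniformly over $|y|\le y_0$ and $m\le s$. On that range $\epsilon_l(y)=K(y)\int f_l\varphi+o(1)=o(1)$. By (16),

$$\mathbb E_y\mathbb E_tg_y\le\mathbb E_y[K(y)-1]+\eta+o(1)=k+2\eta+o(1).$$

It remains to fix $\delta$ small and take $r$ large. ∎

Define the outlier measure at a position whose true value is $t$ by

$$Q_t(y)=\mu(y)g_y(t)+w(y),\qquad w(y)=\eta\big(\mu(y)+1/|\mathcal Y|\big).\tag{17}$$

Its mass is bounded by a constant. Let $A_y(t)$ be the function $\mathbf 1[t=y]+Q_t(y)$ minus its mean over $t$.

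**LEMMA 5** There is a constant $C_0$ such that

$$\sum_y\frac{\|A_y\|_\infty^2}{w(y)}\le C_0r^2,\qquad\sum_y\frac{\|A_y\|_{\rm op}^2}{w(y)}\le C_0r^{-(s+1)}.$$

**PROOF 8** The first bound follows from $\|A_y\|_\infty\le C$ and $w(y)\ge\eta/r$. For $m\ge1$,

$$\mathbb E_t[A_yp_m]=\mu(y)\big(p_m(y)+\mathbb E_t[g_yp_m]\big).$$

This vanishes for $m\le s$ by (15), and the coefficient for $m=0$ vanishes by centering. For every other $m$,

$$\sum_y\frac{(\mathbb E_t[A_yp_m])^2}{w(y)}\le\frac2\eta\big(1+\mathbb E_y\|g_y\|_\infty^2\big)\le C.$$

By (14), the second sum is at most $C\sum_{s<m<r/2}\binom rm^{-1}=O(r^{-(s+1)})$. ∎

We recall that the joint cumulant is

$$\operatorname{cum}(X_1,\dots,X_N)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{V\in\mathcal P}\mathbb E\prod_{i\in V}X_i,\tag{18}$$

where $\mathcal P$ ranges over set partitions. It vanishes if the variables split into two independent nonempty groups. For $N\ge2$ it is unchanged by adding constants. The next lemma adapts the bound of [21] to a finite alphabet with missing values.

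**LEMMA 6** Let $x$ be a centered function of the factors $u_i,v_j$, and let $p$ be below a sufficiently small constant. If $T$ has coordinate degree at most $D$, then $(\mathbb E[Tx])^2\le\mathcal B\,\mathbb ET^2$, where

$$\mathcal B=\sum_{\substack{I\subseteq[n]^2\\1\le|I|\le D}}(2p)^{|I|}\sum_{y\in\mathcal Y^I}\frac{\operatorname{cum}\big(x,(A_{y_e}(L_e^*))_{e\in I}\big)^2}{\prod_{e\in I}w(y_e)}.$$

**PROOF 9** Whatever the factors are, a position shows $y$ with probability at least $pw(y)$ and is missing with probability at least $1/2$. We can therefore generate the data using independent variables $Z_e$ that are independent of the factors:

- with probability $pw(y)$, $Z_e=y$ and $B_e=y$;
- with probability $1/2$, $Z_e=\varnothing$ and $B_e$ is missing;
- otherwise $Z_e$ takes a dummy value and $B_e$ is drawn from the remaining conditional law.

Put

$$X_{e,y}=\mathbf 1[B_e=y],\qquad\phi_{e,y}=\frac{\mathbf 1[Z_e=y]}{pw(y)}-2\cdot\mathbf 1[Z_e=\varnothing].$$

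Let $a,b$ range over sets of at most $D$ pairs $(e,y)$ with distinct positions, and write $X^b$ and $\phi^a$ for the corresponding products. The $X^b$ span the statistics of coordinate degree at most $D$.

Conditionally on the factors, $\mathbb E\phi_{e,y}=0$ and $\mathbb E[\phi_{e,y}X_{e,y'}]=\mathbf 1[y=y']$. Hence $\mathbb E[\phi^aX^b]=\mathbf 1[a\subseteq b]\,\mathbb EX^{b\setminus a}$. Set $c_a=\operatorname{cum}(x,(X_{e,y})_{(e,y)\in a})$ and $\Psi=\sum_ac_a\phi^a$. The moment–cumulant recursion gives

$$\mathbb E[\Psi X^b]=\sum_{a\subseteq b}c_a\mathbb EX^{b\setminus a}=\mathbb E[xX^b].$$

Thus $\mathbb E[Tx]=\mathbb E[T\Psi]$, and it suffices to show that $\mathbb E\Psi^2\le\mathcal B$.

Products $\phi^a$ on different sets of positions are orthogonal. At one position the Gram matrix is

$$\operatorname{diag}\big(1/(pw(y))\big)+2\cdot\mathbf 1\mathbf 1^\top\preceq\operatorname{diag}\big(2/(pw(y))\big),$$

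because $2p\sum_yw(y)\le1$. Taking tensor products gives $\mathbb E\Psi^2\le\sum_ac_a^2\prod_{(e,y)\in a}2/(pw(y))$. Finally $c_\emptyset=0$, and conditional independence lets us replace each $X_{e,y}$ in $c_a$ by $pA_y(L_e^*)$. ∎

**PROOF 10** [Proof of Theorem 3] Fix a position $e_0$, and let $x=\psi(L^*_{e_0})-\mathbb E\psi(L^*_{e_0})$ and $D=\lfloor n^c\rfloor$. For small $c$ we have $p\to0$, so Lemma 6 applies.

*Step 1: the contributing graphs.* View $I$, together with an additional edge $e_0$, as a bipartite multigraph on the rows and columns that it meets. Its cumulant vanishes if the graph is disconnected. Each edge variable has mean zero when one endpoint is averaged out. A moment in (18) therefore vanishes if its block has a vertex of degree one. Only connected graphs of minimum degree at least two remain.

Let $\ell=|I|$, and let $z$ be the number of edges minus the number of vertices plus one. Then $1\le z\le D$, and there are $\ell-z$ vertices besides the ends of $e_0$. Mark the ends of $e_0$ and all vertices of degree at least three. Since $\sum(\deg-2)=2z-2$, at most $2z$ vertices are marked. They cut $I$ into at most $3z-2$ paths, possibly closed. Call the first and last edges of a path *outer*, and the others *inner*. There are at most $6z$ outer edges.

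*Step 2: one cumulant.* A partition that separates two consecutive edges of a path contributes zero to (18). The remaining partitions are partitions of fewer than $3z$ objects, so their coefficients have absolute sum at most $(3z)^{3z}$.

Averaging over the interior vertices of a path composes its operators. The resulting kernel is bounded by the product of the sup norms of the outer edges and the operator norms of the inner edges. Hence

$$|\operatorname{cum}|\le2(3z)^{3z}\prod_{e\text{ outer}}\|A_{y_e}\|_\infty\prod_{e\text{ inner}}\|A_{y_e}\|_{\rm op}.$$

By Lemma 5, the sum over $y\in\mathcal Y^I$ in $\mathcal B$ is at most

$$4(3D)^{6z}\,r^{6z(s+3)}\big(C_0r^{-(s+1)}\big)^\ell.$$

*Step 3: summation.* A set $I$ is determined by the number of marked vertices, the ends and length of each path, and the identities of $\ell-z$ vertices. This leaves at most $2D(4D^3)^{3z}(2n)^{\ell-z}\le(2D)^{10z}(2n)^{\ell-z}$ possibilities. Therefore

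$$\mathcal B\le4\sum_{z\ge1}\Big(\frac{(3D)^{16}r^{6s+18}}{2n}\Big)^z\sum_{\ell\ge1}\Big(\frac{4C_0d}{r^{s+1}}\Big)^\ell\le n^{-1/2}$$

for small $c$ and large $n$. Applying Lemma 6 to $T-\mathbb ET$ proves the covariance bound for the full matrix.

*Step 4: the two instances.* In setting (b), use the first choice in Lemma 4 with $2\eta=\rho-s$. Then $|Q_t|=\rho$ for every $t$.

In setting (a), use the second choice, with $\eta$ so small that $\beta(k+6\eta)<\rho$. Replace all rows after the first $\lfloor\beta n\rfloor$ by zero rows without outliers. Their data are independent of everything else, so averaging $T$ over them shows that (ii) persists. The masses $\rho_e$ are bounded and pairwise independent, and $\mathbb E\bar\rho\le\beta(k+6\eta)$. Chebyshev's inequality gives $\bar\rho\le\rho$ with probability $1-o(1)$.

In both settings Hoeffding's inequality gives $\Pr(|L_e^*|>3\sqrt{\log n})\le4n^{-9/2}$. Finally, for every real $z$ we have $\sum_{y\in\mathcal Y}\kappa(z-y)\le1+\sigma\sqrt r$, so $\mathbb E_y\kappa(z-y)^2\le2(\sigma+r^{-1/2})$. The Cauchy–Schwarz inequality in (17) gives $W_{Q_t}(z)\le C(\sigma+r^{-1/2})^{1/2}$. ∎

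**REMARK 2** Fix $k\ge1$ and $\rho$. Let $r$ be a sufficiently small positive power of $n$, and let $d=r^a$ with $2k<a<2k+2$. Consider instances with $\bar\rho\le\rho$ and $M/(\gamma\sigma)=n^{o(1)}$. These include the instances of Theorem 3, with $\sigma=1/\log n$.

Theorem 1 loses at most a fraction $\min\{1,\rho/k\}+o(1)$ of the entries. Theorem 3(a) hides any smaller fraction from low-degree statistics, which cannot even correlate with the signs of those entries. On the same instances, the Welsch minimizer of Proposition 1 loses a vanishing fraction for every $a>1$.

**REMARK 3** Under uniform sampling with a noninteger $\rho>1$, and in the same regime, any $a>2\lceil\rho\rceil$ suffices to recover almost all entries. For $a<\lceil\rho\rceil$, low-degree statistics can fail on every entry. In particular, for $1<a<2$ they cannot tolerate any fixed outlier fraction above one half, while by Remark 1 the LAD loss tolerates every fraction below one half.

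## 6 Conclusion

For independent diffuse outliers, the robustness of the Welsch loss can be realized in polynomial time, at a cost in samples. With about $nr^{2k}$ clean entries, it takes $k$ outliers per clean entry to hide a part of the matrix, and this rate is optimal against low-degree statistics.

The results have limits. Low-degree bounds are evidence of hardness rather than a proof for all polynomial-time algorithms, and [12] gives a robust estimation problem where their prediction fails. Under uniform sampling a factor of about two remains between our exponents. The clean entries are assumed exact. The constants $C_k$ and $C_\rho$ are large, and we make no claim of practical speed or of recovery by the rank-one iterations of [24].
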